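# Grokking Curves Are Staircases in Regression but Can Be Arbitrary in Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu et al. (2024) explained the suddenness of grokking by a change of implicit bias. With initialization scale $\alpha\to\infty$ and weight decay $\lambda=\Theta(\alpha^{-p})$, a homogeneous net passes from a kernel predictor to a KKT point near time $\frac1\lambda\log\alpha$. We determine how much sharpness this setting guarantees for polynomial nets. In classification it guarantees none. On i.i.d. data, the test accuracy of a two-layer net can leave the kernel plateau and follow any continuous curve to any precision, while the net remains a global margin maximizer in the limit. In regression, the limiting prediction curves are exactly the step functions that are constant before $\frac1\lambda\log\alpha$. Classification curves also become step functions after almost every rescaling of the samples. Finally, a four-parameter example shows that the KKT theorem of Lyu et al. for regression fails without a constraint qualification.

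## 1 Introduction

A net that groks fits its training set long before it generalizes, and then improves abruptly (Power et al., 2022). Lyu et al. (2024) gave a quantitative account of both the delay and the abruptness. It is easiest to state in the time variable
$$\tau=\frac{\lambda t}{\log\alpha}.$$
For $\tau<1$, the net converges to a kernel predictor. For each $c>0$, their late phase theorems assert that at some $\tau\in[1,1+c]$ it is close to a KKT point of a max-margin or min-norm problem.

This suggests a limiting learning curve with a single jump, at $\tau=1$. However, the late phase theorems describe one unspecified instant, and leave two questions open:

1. Does the predictor change only by jumps, or can generalization be gradual on the scale of the delay itself?
2. If it changes by jumps, how many are there, and when do they occur?

Later work describes the motion on the shorter time scale $1/\lambda$ (Boursier et al., 2025) or solves particular models (Appendix A). To our knowledge, neither question has been answered.

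**Our Contributions.** The answers depend on the loss. Exponential loss can produce motion at speed $\lambda/\log(1/\lambda)$. Since $\lambda$ is polynomial in $\alpha$, this is exactly the speed that appears continuous in $\tau$. Squared loss cannot sustain such a speed over a visible distance. Our results are as follows.

1. In classification, every continuous test accuracy curve that begins with the kernel plateau can be approximated, and the limit has no jump after $\tau=1$ (Theorem 3.4). Thus the theorems of Lyu et al. cannot be improved to a guarantee of sharp grokking, even if KKT points are replaced by global optima.
2. Every such example is degenerate. After almost every rescaling of the samples, the limit is a staircase (Theorem 3.5).
3. In regression, the limit is always a staircase, and its transitions have width $O(1/\lambda)$. No regularity of the set of interpolants is needed (Theorem 3.6).
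4. Conversely, every staircase occurs in regression, and its plateaus need not be KKT points (Theorem 3.7).

## 2 Motivating Example: Gradual Change with Three Samples

For a symmetric input matrix $X$ and $\theta=(u,v)\in\mathbb R^d\times\mathbb R^d$, let
$$f(\theta;X)=u^\top Xu-v^\top Xv. \tag{1}$$
For diagonal $X$, this is the diagonal linear net. For $X=\sum_j x_jx_j^\top$, it is a two-layer convolutional net with patches $x_j$ and squared activation. We identify a symmetric matrix with its quadratic form.

Write $u=(a,b,b')$ and take three positively labeled samples:
$$(a+b)^2+b'^2,\qquad (a-b')^2+b^2,\qquad (b+b')^2+a^2. \tag{2}$$
They equal $\|u\|^2$ plus $2ab$, $-2ab'$ and $2bb'$, respectively. These three terms cannot all be positive. Hence the best normalized margin is $1$, and it is attained on the whole arc
$$v=0,\qquad a=0,\qquad b^2+b'^2=1,\qquad b,b'>0 .$$
Parameterize this arc by $\zeta=(b-b')/\sqrt2$.

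**What happens after the margin is maximized?** Train with exponential loss from $\alpha(\bar u,\bar u)$, where $\bar u$ is on the arc. In the limit $\alpha\to\infty$, the parameter direction lies on the arc for $\tau>1$. It starts at $\bar u$ and, until it reaches an endpoint, obeys
$$\frac{d\zeta}{d\tau}=\frac{F(\zeta)}{2p},\qquad F(\zeta)=\frac1{\sqrt{1-\zeta^2}}\operatorname{artanh}\frac{\zeta}{\sqrt{1-\zeta^2}}. \tag{3}$$
This is proved in Appendix C.3. Unless $\zeta$ starts at $0$, the classifier keeps changing for a time comparable to the entire kernel plateau.

## 3 Learning Curves with Large Initialization and Small Weight Decay

### 3.1 Theoretical Setup

We run gradient flow on
$$\mathcal L(\theta)+\frac\lambda2\|\theta\|^2,\qquad \mathcal L(\theta)=\frac1n\sum_{i=1}^n\ell(f(\theta;x_i),y_i),$$
from $\theta(0)=\alpha\bar\theta$, with $\lambda=\Theta(\alpha^{-p})$ and $p>0$. The loss is $e^{-y\hat y}$ in classification and $(\hat y-y)^2$ in regression. The net and the data stay fixed as $\alpha\to\infty$.

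**Assumption 3.1.** For every input $x$, the map $f(\cdot\,;x)$ is a homogeneous polynomial of degree $L\ge2$ on $\mathbb R^D$, and $f(\bar\theta;x)=0$. The features $\nabla f(\bar\theta;x_i)$ are linearly separable in classification and linearly independent in regression.

These are the assumptions of Lyu et al., specialized to polynomials.

Put $s=\lambda t$, and let a dot denote $d/ds$. Both flows can be written as $\dot z=-\nabla E(z)$.

- In regression, $z=\theta$ and $E=\mathcal L/\lambda+\frac12\|z\|^2$.
- In classification, define $R\sim p\log\alpha$ by $e^RR^{2/L-1}=1/(n\lambda)$. With $q_i=y_if(\cdot\,;x_i)$ and $z=R^{-1/L}\theta$,
$$E(z)=\frac12\|z\|^2+\frac1R\sum_i\mu_i(z),\qquad \mu_i(z)=e^{-R(q_i(z)-1)}.$$

The corresponding late phase problems are
$$\min\tfrac12\|z\|^2\quad\text{s.t. } q_i(z)\ge1\ \ \forall i, \tag{R1}$$
$$\min\tfrac12\|z\|^2\quad\text{s.t. } f(z;x_i)=y_i\ \ \forall i. \tag{R2}$$

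From Lyu et al. we use only the following kernel regime results.

**Lemma 3.2** (Lyu et al., 2024, Lemmas C.10, D.1, D.2 and Theorem 3.9). Under Assumption 3.1, there are a constant $C_0$ and a time $s_0\le\log\alpha$ with $s_0\sim\log\alpha$ such that $E(z(s_0))\le C_0$. In regression, two further statements hold.

- One may take $s_0=\log(\alpha/\beta_0)$ for any large constant $\beta_0$, and then $\|z(s_0)-\beta_0\bar\theta\|=O(\beta_0^{1-L})$.
- For $\tau\in(0,1)$, the prediction at $x$ converges to $\langle\nabla f(\bar\theta;x),h^*\rangle$, where $h^*$ is the minimum-norm linear interpolant on the features.

**Definition 3.3.** The flow is *asymptotically a staircase* if, for every $T>1$, every sequence $\alpha\to\infty$ has a subsequence with the following property. After finitely many points are removed from $(1,T)$, the function $\tau\mapsto z(\tau\log\alpha)$ converges locally uniformly to a constant on each remaining interval. We call these intervals *plateaus*.

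This is a weak notion of sharpness, since it allows any finite number of transitions.

### 3.2 Learning Curves in Classification

#### 3.2.1 Gradual Regime

Even this weak notion can fail. Let $\mathrm{Acc}(\tau)$ be the test accuracy at time $t=\tau\log\alpha/\lambda$.

**Theorem 3.4.** Fix $p>0$, $T>1$ and $\varepsilon\in(0,1)$. Let $\phi:[0,T]\to[0,1]$ be continuous, and constant on $[0,1]$. There exist $d$, $n$, an initialization $\bar\theta=(\bar u,\bar u)$ for model (1), and an input distribution labeled by a teacher of the form (1), with the following property. With probability at least $1-\varepsilon$ over $n$ i.i.d. samples, Assumption 3.1 holds and:

1. For all large $\alpha$ and all $\tau\in[\varepsilon,T]$, the training accuracy is $1$ and $|\mathrm{Acc}(\tau)-\phi(\tau)|\le\varepsilon$.
2. Every sequence $\alpha\to\infty$ has a subsequence along which, locally uniformly on $(1,T]$, $z$ converges to a smooth curve of global minimizers of (R1) and $\mathrm{Acc}$ converges to a Lipschitz function.

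For example, the accuracy may rise almost linearly over a hundred plateau lengths. It may also alternate between grokking and misgrokking any finite number of times.

**Key Proof Insight.** Near a KKT point with multipliers $\mu$, the energy is about $\frac12\|z\|^2+\mathcal H(\mu)/R$, where
$$\mathcal H(\mu)=\sum_i\mu_i(1-\log\mu_i).$$
If this entropy varies along a set of tied solutions, it moves $z$ at speed $1/R$. We run several copies of (2) and show that the solutions of (3) span a dense set of functions. The difficulty is that an i.i.d. training set contains the very inputs whose predictions are meant to vary, and these could break the tie. We add coordinates that memorize them with excess margin, so that they exert no force in the limit. See Appendices C.1–C.3.

#### 3.2.2 Sharp Regime

Variation of the entropy is necessary for gradual change, however singular the KKT set may be.

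**Theorem 3.5.** Let Assumption 3.1 hold. If $\mathcal H$ takes finitely many values on the KKT multiplier vectors of (R1), then the flow is asymptotically a staircase. For any net and data, this condition holds once each $q_i$ is replaced by $q_i/c_i$, for Lebesgue almost every $c\in(0,\infty)^n$.

For nets that are also homogeneous in the input, the replacement just rescales the training inputs. The proof is in Appendix C.4.

### 3.3 Learning Curves in Regression

#### 3.3.1 Sharpness for All Data

With squared loss, there is no exceptional set.

**Theorem 3.6.** Let Assumption 3.1 hold. There exist $N=N(D,L)$ and $\kappa>0$ such that, for each $\delta>0$, the following holds for some $C_\delta$ and all large $\alpha$. The interval $[s_0,s_0+\lambda^{-\kappa}]$ contains at most $N$ subintervals such that:

1. their complement has measure at most $C_\delta$;
2. the total distance that $z$ travels during them is at most $\delta$.

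In particular, the flow is asymptotically a staircase.

In the original time, the transitions have total width at most $C_\delta/\lambda$, and the statement covers a period of length $\lambda^{-1-\kappa}$.

**Key Proof Insight.** The energy is semialgebraic in $(z,\lambda)$. This forces a gap in speeds: almost no distance is covered at speeds between a power of $\lambda$ and a small constant. The speed $1/\log\alpha$ falls in that gap. See Appendix D.1.

#### 3.3.2 Example: A Decaying Gate

Consider the model $f(\theta;X)=\theta^\top X\theta$, on inputs with $\bar\theta^\top X\bar\theta=0$. For $\gamma<1$ and $\theta=(a,v,b,g)$, take two samples with labels $1$ and $0$:
$$f_1=a^2-v^2+2ab+\gamma g^2,\qquad f_2=gb,\qquad \bar\theta=(\sqrt{2-\gamma},\sqrt2,0,1). \tag{4}$$
Both forms vanish at $\bar\theta$ and have independent gradients there, so Assumption 3.1 holds.

**Theorem 3.7.** Fix $p>0$.

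1. Let $h:(0,\infty)\to\mathbb R$ be a step function with finitely many jumps, none in $(0,1)$. There are a quadratic model and training set satisfying Assumption 3.1, and a test input $X$, such that $f(z(\tau\log\alpha);X)\to h(\tau)$ at every continuity point $\tau\neq1$.
2. For (4) with $\gamma=0$ and any $c\in(0,p/4)$, no limit point of $z(s)$ with $\alpha\to\infty$ and $s\in[\log\alpha,(1+c)\log\alpha]$ is a KKT point of (R2).

Part 1 is the converse of Theorem 3.6. Part 2 contradicts the rich regime theorem for regression of Lyu et al. (their Theorem 3.10) as stated. Their proof finds approximate KKT points, but the multipliers can diverge. The conclusion is restored if the gradients $\nabla f(z;x_i)$ are independent at every interpolant, which by Sard's theorem holds for almost all labels.

**Key Proof Insight.** The second sample holds $b$ near zero, although increasing $b$ would reduce the norm. The gate $g$ decays exponentially, but keeps holding $b$ until $g\approx\lambda^{1/4}$. The resulting jump occurs at
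$$\tau_\gamma=1+\frac{p}{4(1-\gamma)},$$
which can be any number above $1$. See Appendix D.2.

## 4 Conclusion

In regression, large initialization and small weight decay force sharp transitions, but they determine neither the number of transitions nor their times after $\tau=1$. In classification, sharpness holds for almost every scaling of the data, and on exceptional data it fails as badly as possible.

Our results have limits. They cover polynomial nets, and therefore not ReLU. Theorems 3.5 and 3.6 give limiting curves along subsequences. The distribution in Theorem 3.4 is designed for the purpose, and Theorem 3.7 concerns predictions for a fixed training set. Whether natural algorithmic tasks exhibit the gradual regime remains open.

## A Additional Related Works

**Dynamics of Grokking.** The closest work after Lyu et al. is Boursier et al. (2025). For a fixed initialization and a Morse–Bott manifold of minimizers, they derive a norm-minimizing flow on the scale $1/\lambda$. They observe that the transition is then as long as the plateau. That motion becomes instantaneous in $\tau$ when $\alpha\to\infty$, whereas the motion in Theorem 3.4 does not. Kim (2027) relates the network function to its current tangent kernel. Mohamadi et al. (2024) and Xu et al. (2026) treat modular addition and ridge regression. Pesme and Flammarion (2023) obtain staircases for diagonal nets in the different limit of vanishing initialization.

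**Ties Between Max-Margin Solutions.** Nacson et al. (2019) refine the margin lexicographically along the norm-constrained path. The duality between exponential penalties and entropy is classical (Cominetti and San Martín, 1994; Ji and Telgarsky, 2021).

**Techniques.** Lemma B.1 is the talweg argument of Kurdyka (1998); see also Bolte et al. (2010). Lemma C.2 projects onto a manifold of equilibria, following Katzenberger (1991) and Li et al. (2022). Indexing a path by the ratio of margin to initialization scale, as in Lemma C.1, follows Moroshko et al. (2020). The gap between approximate and exact KKT points is well known in optimization (Andreani et al., 2011).

## B Preliminaries

Constants do not depend on $\alpha$, which is always taken large. We use standard facts about o-minimal structures: definable choice, uniform finiteness, piecewise monotonicity and dimension theory (van den Dries, 1998). They apply to semialgebraic sets and to sets defined using the exponential function (Wilkie, 1996).

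For $e\in[\min E,C_0]$ and $\epsilon>0$, define
$$\rho(e)=\min_{E(z)=e}\|\nabla E(z)\|,\qquad V_\epsilon=\{e:\rho(e)\le\epsilon\}.$$
Call a time $s\ge s_0$ *$\epsilon$-slow* if $E(z(s))\in V_\epsilon$.

**Lemma B.1.** There are $N$ and $C$, independent of $\alpha$ and $\epsilon$, such that:

1. $\int de/\rho(e)\le C$ and $\int_{s_0}^\infty\|\dot z\|\,ds\le C$.
2. The $\epsilon$-slow times form at most $N$ intervals, and the other times after $s_0$ have measure at most $C/\epsilon$.
3. The integral of $\|\dot z\|^2$ over the $\epsilon$-slow times is at most $|V_\epsilon|$.

In regression, $N$ depends only on $D$ and $L$.

**Proof.** The family $E$ is definable, and the relevant level sets lie in a fixed ball. Choose a point $\chi(e)$ attaining $\rho(e)$, definably in all parameters. Its coordinates are $C^1$ and monotone on a bounded number of pieces, so these pieces have bounded total length. Differentiating $E(\chi(e))=e$ gives $1\le\rho(e)\|\chi'(e)\|$, which bounds $\int de/\rho$. Since $\dot E=-\|\dot z\|^2$, the length of the trajectory is at most this integral.

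By uniform finiteness, $V_\epsilon$ has boundedly many components. In regression, $E$ is a polynomial of degree at most $2L$, and treating its coefficients and $C_0$ as parameters makes the bound depend only on $D$ and $L$. The energy is monotone in time, and $\|\dot z\|>\epsilon$ outside the slow times. This gives 2 and 3. ∎

## C Proofs for Classification

### C.1 Passing Through the Kernel Regime

Let $L=2$. Let $q_i$ and $q_i^\circ$ be quadratic forms that vanish at $\bar\theta$ and whose matrices differ by $O(\eta)$. A *guide* is a locally Lipschitz path $\Theta(\kappa)$, $\kappa\ge0$, with $\Theta(0)=\bar\theta$, such that:

- $\Theta'=\sum_i\nu_i\nabla q_i^\circ(\Theta)$ almost everywhere, with locally bounded $\nu_i\ge0$;
- $q_i^\circ(\Theta(\kappa))\ge\kappa$, with equality where $\nu_i>0$;
- for some fixed vector $\mathbf h$, we have $\langle\mathbf h,\nabla q_i^\circ(\Theta(\kappa))\rangle\ge2$ for all $i$ and $\kappa$.

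Put $\beta(s)=\alpha e^{-s}/\sqrt R$ and $\kappa(s)=\beta^{-2}(1+\frac2R\log\beta)$.

**Lemma C.1.** Fix a guide and $\beta_1>0$, and define $s_1$ by $\beta(s_1)=\beta_1$. There is $C$ such that, for each small $\eta>0$ and all large $\alpha$, the flow for the forms $q_i$ satisfies
$$\|z/\beta-\Theta(\kappa)\|\le C\sqrt\eta\,\beta^{-2}\ \text{ on }[\sqrt R,s_1],\qquad \int_0^{s_1}\sum_i\mu_i\,ds\le C.$$

**Proof.** On $[0,s_1]$ we have $\kappa\asymp\beta^{-2}$ and $0<\dot\kappa\le C\beta^{-2}$. Let $w=z/\beta$, $w^\circ=\Theta(\kappa)$, $\Delta=\|w-w^\circ\|$ and $\mu_i^\circ=\nu_i\dot\kappa\le C\beta^{-2}$. Then
$$\dot w=\sum_i\mu_i\nabla q_i(w),\qquad \dot w^\circ=\sum_i\mu_i^\circ\nabla q_i^\circ(w^\circ).$$

Choose $C_1$ with $\Delta(0)\le\frac12C_1\beta(0)^{-2}$, and a small constant $c_1>0$. We work on the initial interval where
$$\Delta\le\min\{c_1,C_1\beta^{-2}\}. \tag{5}$$
There $\langle\mathbf h,\nabla q_i(w)\rangle\ge1$, and so
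$$\int_0^s\sum_i\mu_i\le\langle\mathbf h,w-\bar\theta\rangle\le C\beta^{-2}. \tag{6}$$

Every quadratic form $q$ satisfies
$$\langle w-w^\circ,\mu\nabla q(w)-\mu^\circ\nabla q(w^\circ)\rangle=(\mu-\mu^\circ)\big(q(w)-q(w^\circ)\big)+(\mu+\mu^\circ)\,q(w-w^\circ).$$
Put $x=\beta^2\mu_i$ and $x^\circ=\beta^2\mu_i^\circ\in[0,C]$. By the definition of $\mu_i$, we have $q_i(w)=\kappa-\log x/(R\beta^2)$. The second property of a guide gives
$$(\mu_i-\mu_i^\circ)\big(q_i(w)-q_i^\circ(w^\circ)\big)\le(\mu_i-\mu_i^\circ)(q_i(w)-\kappa)=\frac{(x^\circ-x)\log x}{R\beta^4}\le\frac C{R\beta^4}.$$

At $w^\circ$, the gradients of $q_i$ and $q_i^\circ$ differ by $O(\eta)$. Their values differ by $O(\eta\beta^{-2})$, because both vanish at $\bar\theta$. Using (5), we obtain
$$\frac{d}{ds}\Delta^2\le C\Big(\sum_i\mu_i+\beta^{-2}\Big)\Big(\Delta^2+(\eta+R^{-1})\beta^{-2}\Big).$$
By (6) and Grönwall's inequality,
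$$\beta^4\Delta^2\le e^{C\beta^{-2}}\Big(\tfrac14C_1^2e^{-4s}+C(\eta+R^{-1})\Big).$$
For $s\le\sqrt R$, we have $\beta\to\infty$ uniformly. For $s\ge\sqrt R$, the right side is $O(\eta)$. In both cases (5) holds strictly when $\eta$ is small, so it persists up to $s_1$. Both claims follow. ∎

### C.2 Motion Along Tied Solutions

Let $\Gamma$ be a smooth manifold of KKT points of (R1), with common value $V=\frac12\|z\|^2$ and a common set $A$ of distinct active samples. Suppose sample $i\in A$ occurs $n_i$ times. We assume that at every point of $\Gamma$:

- the matrix $J$ with rows $\nabla q_i$, $i\in A$, has full row rank;
- the multipliers $\mu_i^*$ defined by $z=J^\top\mu^*$ are positive;
- $H=I-\sum_{i\in A}\mu_i^*\nabla^2q_i$ is positive definite on $\ker J\cap(T\Gamma)^\perp$.

Sharing each multiplier equally among the copies of its sample gives the entropy $\mathcal H=\sum_{i\in A}\mu_i^*(1-\log(\mu_i^*/n_i))$.

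**Lemma C.2.** Let $\gamma:[0,S]\to\Gamma$ solve $\gamma'=-\operatorname{grad}_\Gamma\mathcal H$. For small $\delta$ and large $R$, suppose that $\|z(s')-\gamma(0)\|\le\delta$ and $E(z(s'))\le V+\delta$. Then
$$\|z(s'+R\sigma)-\gamma(\sigma)\|\le C\sqrt{\delta+1/R}\qquad(0\le\sigma\le S).$$
Moreover, every sequence $R\to\infty$ has a subsequence along which $z(s'+R\sigma)$ converges locally uniformly on $(0,S]$ to a solution of the same equation. Inactive samples affect the constants only through bounds on their slack and gradients near $\gamma$.

**Proof.** Work in a thin tube around a compact neighborhood of the path in $\Gamma$. Write $z=\bar z+\xi$, where $\bar z$ is the nearest point of $\Gamma$, and evaluate $J,H,\mu^*$ at $\bar z$. For $i\in A$, put $r_i=q_i(z)-1$ and $\Delta_i=n_i\mu_i(z)-\mu_i^*$. With $G=\nabla E(z)$, Taylor expansion gives
$$r=J\xi+O(\|\xi\|^2),\qquad G=H\xi-J^\top\Delta+O\big(\|\xi\|^2+\|\xi\|\|\Delta\|+e^{-cR}\big). \tag{7}$$

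*Energy.* For $\nu$ in a compact subset of $(0,\infty)$, we have $\frac{n_i}Re^{-Rr_i}\ge-\nu r_i-C/R$. Taking $\nu=\mu_i^*-c\operatorname{sign}r_i$ yields
$$E\ge V+\tfrac12\xi^\top H\xi+c\|r\|-C\|\xi\|^3-C/R.$$
For a large constant $K$, the form $\frac12H+KJ^\top J$ is positive definite on the normal space. In a thin tube, $c\|r\|\ge K\|r\|^2$. Hence
$$E\ge V+c'\|\xi\|^2-C/R. \tag{8}$$

*Velocity.* The map $(\xi,\Delta)\mapsto(H\xi-J^\top\Delta,J\xi)$ is injective on normal vectors $\xi$. So (7) gives
$$\|\xi\|+\|\Delta\|\le C(\|G\|+\|r\|+e^{-cR}).$$
Suppose $\|G\|$ is below a small constant. Then $\Delta$ is small, so $r_i=-R^{-1}\log\mu_i=O(1/R)$, and
$$\|\xi\|+\|\Delta\|\le C(\|G\|+1/R). \tag{9}$$
For a unit tangent vector $w$, differentiating the KKT equations gives $Jw=0$ and $Hw=J^\top d\mu^*(w)$. Up to errors of order $\|G\|^2+R^{-2}$, equations (7) and (9) now yield
$$\langle G,w\rangle\approx\langle r,d\mu^*(w)\rangle\approx-\frac1R\sum_{i\in A}d\mu_i^*(w)\log\frac{\mu_i^*}{n_i}=\frac1R\,d\mathcal H(w).$$
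The derivative of $z\mapsto\bar z$ is the tangent projection plus $O(\|\xi\|)$. Therefore
$$\dot{\bar z}=-\frac1R\operatorname{grad}_\Gamma\mathcal H(\bar z)+O(\|G\|^2+R^{-2}). \tag{10}$$
When $\|G\|$ exceeds the small constant, (10) holds trivially.

*Conclusion.* While $z$ is in the tube, (8) bounds both $\|\xi\|^2$ and $\int\|G\|^2ds$ by $C(\delta+1/R)$. Grönwall's inequality applied to (10) gives $\|\bar z-\gamma\|\le C(\delta+1/R)$. Thus $z$ stays in the tube, and the first claim follows.

There is a time $s''\in[s',s'+\sqrt R]$ at which $G\to0$. At that time, (9) gives $\xi\to0$ and $E\to V$. Pass to a subsequence along which $z(s'')$ converges. Its limit is close to $\gamma(0)$, so the solution starting there exists on $[0,S]$. Apply the first claim to that solution with $\delta\to0$. ∎

### C.3 Proof of Theorem 3.4

**Lemma C.3.** The solutions of (3) that satisfy $|\zeta|<1/\sqrt2$ on $[1,T]$ span a dense subspace of $C[1,T]$.

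**Proof.** The function $F$ is odd, its Taylor coefficients $F_j$ are nonnegative, $F_1=1$ and $F_3>0$. Let $Z(x)=\sum_{j\text{ odd}}Z_jx^j$ be the local inverse of
$$\zeta\mapsto\zeta\exp\int_0^\zeta\Big(\frac1{F(x)}-\frac1x\Big)dx.$$
Then $Z_1=1$ and $xZ'=F(Z)$. Comparing coefficients gives, by induction, $(j-1)Z_j\ge F_3Z_{j-2}>0$ for odd $j\ge3$.

For small $\delta$, the function $Z(\delta e^{(\tau-1)/2p})$ solves (3) on $[1,T]$. A signed measure that annihilates all these functions annihilates $e^{j(\tau-1)/2p}$ for every odd $j\ge1$. By the Weierstrass theorem, the measure is zero. ∎

Choose such solutions $\zeta_k(\tau)$ and coefficients $c_k$ so that $\Phi=\sum_{k=1}^Kc_k\zeta_k$ takes values in $(0,1)$ and is within $\varepsilon/4$ of $\phi$ on $[1,T]$.

**Step 1: The distribution.** Split the coordinates of $\mathbb R^d$ into $K+2$ blocks: a single coordinate $o$, triples $(a_k,b_k,b_k')$ for $k\le K$, and a memory block $(m_{-1},m_0,\dots,m_M)$.

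The *frame forms* are $o^2$, the three forms (2) on each triple, and
$$B=\tfrac12m_{-1}^2+\sum_{j\ge0}m_j^2.$$
The *query forms*, for $1\le j\le M$ and $\omega\in[0,1]$, are
$$4\sqrt n\,m_0m_j+\eta\,(Q-\omega o^2),\qquad Q=o\sum_kc_k\frac{b_k-b_k'}{\sqrt2}.$$

With probability $\varepsilon/8$, let $Z$ be a uniformly random frame form. Otherwise, let $Z$ be a query with independent uniform $j$ and $\omega$. Draw a uniform sign $y$ and output $(X,y)=(yZ,y)$. The margin of this sample is $Z(u)-Z(v)$.

In $\bar u$, set $o=m_{-1}=m_0=1$ and $m_j=0$ for $j\ge1$. Place triple $k$ on the arc of Section 2 at $\zeta_k(1)$. For the teacher, take $v=0$ and $u=\bar u$, but with $o=\Phi(1)/2$. Every form is positive there, so the teacher produces all the labels.

Suppose the first two forms of a triple occur $n_1$ and $n_2$ times in the training set. Consider
$$\frac{d\zeta}{d\tau}=\frac1{2p}\Big(F(\zeta)+\frac{\log(n_1/n_2)}{2\sqrt{1-\zeta^2}}\Big). \tag{11}$$
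Let $\hat\zeta_k$ be the solution starting at $\zeta_k(1)$, and put $\hat\Phi=\sum_kc_k\hat\zeta_k$. By the law of large numbers, we can fix $n$ so that the following hold with probability at least $1-\varepsilon$:

- every frame form and at least one query are sampled;
- on $[1,T]$, we have $|\hat\zeta_k|<1/\sqrt2$ and $|\hat\Phi-\Phi|\le\varepsilon/4$.

We work on this event and fix $M\ge8n/\varepsilon$. Let $\mathcal J$ be the set of sampled indices $j$. Apart from the values of $\omega$, there are finitely many possible training sets, and all constants below are uniform in those values. Hence $\eta$, which we choose last, can be fixed before sampling.

**Step 2: A guide.** Let $q_i^\circ$ be the margins with $\eta=0$, for which the blocks decouple.

On $o$ and on each triple, take $\Theta=(e^x\bar u,e^{-x}\bar u)$ with $2\sinh2x=\kappa$. The form $o^2$ and the first two forms of (2) then have margin $\kappa$, and the third has a larger margin. At a point $u$ of the arc, the matrices $X_1,X_2$ of the first two forms satisfy
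$$2(\mu_1^*X_1+\mu_2^*X_2)u=u,\qquad(\mu_1^*,\mu_2^*)=\frac{(b',b)}{2(b+b')}. \tag{12}$$
So $\Theta'$ is a nonnegative combination of the active gradients, as required.

On the memory block, let $\mathbf e_j$ be the coordinate vectors and $\mathbf e_{\mathcal J}=|\mathcal J|^{-1/2}\sum_{j\in\mathcal J}\mathbf e_j$. For parameters $x,r\ge0$, set
$$u(x,r)=e^{x/2}\mathbf e_{-1}+e^x(\cosh r\,\mathbf e_0+\sinh r\,\mathbf e_{\mathcal J}),\qquad v(x,r)=u(-x,-r).$$
The $x$-derivative of $(u,v)$ is $\frac12\nabla q_B$. The $r$-derivative is a positive multiple of $\sum_{j\in\mathcal J}\nabla q_j^\circ$. With $k_0=2\sqrt{n/|\mathcal J|}\ge2$, the margins are
$$q_B=\sinh x+2\sinh2x\cosh2r,\qquad q_j^\circ=2k_0\cosh2x\sinh2r.$$
Thus $q_j^\circ\ge q_B$ exactly when
$$k_0\tanh2r\ge\tanh2x+\frac{\sinh x}{2\cosh2x\cosh2r}. \tag{13}$$

The left side increases in $r$ from $0$ to $k_0$. The right side is nonincreasing in $r$ and at most $5/4$. Hence (13) is equivalent to $r\ge\psi(x)$, for a bounded smooth function $\psi$ with $\psi(0)=0$. For bounded $r$ and large $x$, the last term has order $e^{-x}$, while $1-\tanh2x$ has order $e^{-4x}$. Therefore $r_*=\sup\psi$ satisfies
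$$k_0\tanh2r_*>1. \tag{14}$$

Take $r(x)=\max_{[0,x]}\psi$, and determine $x$ from $q_B(x,r(x))=\kappa$. Both $x$ and $r$ are nondecreasing and locally Lipschitz in $\kappa$, and $r$ increases only when $q_j^\circ=\kappa$. This completes the guide, with $\mathbf h=(\bar u+\sum_{j\ge1}\mathbf e_j,\,0)$. For small $\eta$, the same vector separates the features at $\bar\theta$, so Assumption 3.1 holds.

As $\kappa\to\infty$, the point $\Theta(\kappa)/\sqrt\kappa$ converges to a point $z_*$. It has $v=0$, its $u$-part agrees with $\bar u$ outside the memory block, and its memory part is the unit vector
$$(\cosh r_*\,\mathbf e_0+\sinh r_*\,\mathbf e_{\mathcal J})/\sqrt{\cosh2r_*}.$$
By (14), all queries with $j\in\mathcal J$ have margin above $1$ at $z_*$, with slack bounded below uniformly for small $\eta$.

**Step 3: The manifold.** Let $\Gamma$ consist of the points with $v=0$, $o=1$, every triple on its arc, $m_{-1}=0$, and $(m_0,\dots,m_M)$ on the unit sphere near its value at $z_*$.

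In every block, some frame margin is at most the squared norm of that block. So every feasible point has $\|z\|^2\ge K+2$, and $\Gamma$ consists of global minimizers.

The active forms are $o^2$ and $B$, each with multiplier $\frac12$, and the first two forms of each triple, with multipliers (12). Their gradients are independent. The space $\ker J\cap(T\Gamma)^\perp$ is spanned by the $v$-coordinates and the coordinate $m_{-1}$ of $u$. The frame forms are positive semidefinite, so $H\succeq I$ on the former, while $H=\frac12$ on the latter. Lemma C.2 therefore applies.

On an arc, write $\zeta=\sin\vartheta$. Then $\vartheta$ is arc length and $\mu_{1,2}^*=(1\mp\tan\vartheta)/4$, so
$$-\frac{\partial\mathcal H}{\partial\vartheta}=\frac{\operatorname{artanh}(\tan\vartheta)+\frac12\log(n_1/n_2)}{2\cos^2\vartheta}.$$
With $\sigma=(\tau-1)/p$, the equation $\gamma'=-\operatorname{grad}_\Gamma\mathcal H$ becomes (11) on each triple and leaves the memory block fixed. Its solution from $z_*$ exists up to some $S>(T-1)/p$.

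**Step 4: Joining the phases.** Fix a small $\delta$. Choose $\beta_1$ so that $\|\beta\Theta(\beta^{-2})-z_*\|\le\delta/2$ for all $\beta\le e\beta_1$, and then choose $\eta$ small. Lemma C.1 gives $\|z-z_*\|\le\delta$ on $[s_1-1,s_1]$. It also gives a time $s'$ in this interval at which $\sum_i\mu_i=O(1)$. At that time $E\le V+C\delta$, with $C$ independent of $\delta$, and we apply Lemma C.2.

Since $s'\sim\log\alpha$ and $R\sim p\log\alpha$, the two lemmas together cover all $\tau\in[\varepsilon,T]$. Throughout this range, all frame forms and all queries with $j\in\mathcal J$ have positive margin. In particular, the training accuracy is $1$.

For an unsampled index $j\ge1$, the coordinate $m_j$ stays exactly zero in both $u$ and $v$. A query with this index is therefore correct exactly when
$$\omega<\Psi(z):=\frac{Q(u)-Q(v)}{u_o^2-v_o^2}.$$
Let $\pi\ge1-\varepsilon/4$ be the probability of drawing such a query. Then
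$$\mathrm{Acc}=1-\pi+\pi\min\{1,\max\{0,\Psi\}\}. \tag{15}$$

On the guide, the numerator and denominator of $\Psi$ are $\kappa\Phi(1)$ and $\kappa$. Lemma C.1 thus gives $\Psi=\Phi(1)+O(\sqrt\eta)$ before $s'$. Lemma C.2 gives $\Psi=\hat\Phi(\max\{\tau,1\})+O(\sqrt\delta)$ afterwards. Choosing $\delta$, and then $\eta$, makes both errors at most $\varepsilon/4$. This proves part 1. Part 2 follows from (15) and the second claim of Lemma C.2. ∎

For the example of Section 2, keep a single triple and omit the other blocks. Then $q_i=q_i^\circ$, so $\delta$ can be arbitrarily small without changing the data. This proves convergence to the solution of (3).

### C.4 Proof of Theorem 3.5

Fix $K$, and consider any points $z_R$ with $E(z_R)\le C_0$ and $\|\nabla E(z_R)\|\le K/R$. The energy bound gives $\mu_i\le C_0R$, hence $q_i\ge1-o(1)$. Euler's identity,
$$L\sum_i\mu_iq_i=\|z\|^2-\langle z,\nabla E\rangle,$$
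then shows that $\mu$ is bounded. Along a subsequence, $(z_R,\mu)$ converges to a KKT pair $(z^*,\mu^*)$.

Introduce the polynomial
$$P(z,w)=\tfrac12\|z\|^2-\sum_iw_i^2(q_i(z)-1).$$
At $z=z_R$ and $w_i=\sqrt{\mu_i}$, we have
$$E=P+\frac{\mathcal H(\mu)}R,\qquad\nabla_zP=\nabla E,\qquad\partial_{w_i}P=\frac2R\sqrt{\mu_i}\log\mu_i.$$
So $\|\nabla P\|=O(1/R)$, and the limit is a critical point of $P$, with some value $P^*$. The gradient inequality of Łojasiewicz (1963) states that $|P-P^*|\le C\|\nabla P\|^{1+a}$ near this point, for some $a>0$. Consequently,
$$E(z_R)=P^*+\mathcal H(\mu^*)/R+o(1/R).$$

A polynomial has finitely many critical values, and $\mathcal H(\mu^*)$ takes finitely many values by hypothesis. Since the points $z_R$ were arbitrary, $|V_{K/R}|=o(1/R)$ for every $K$. A diagonal argument gives $K_R\to\infty$ with $|V_{K_R/R}|=o(1/R)$.

Apply Lemma B.1 with $\epsilon=K_R/R$. The times that are not slow have measure $o(\log\alpha)$. By Cauchy–Schwarz, the distance traveled during the slow intervals before $T\log\alpha$ is at most $\sqrt{T\log\alpha\,|V_\epsilon|}=o(1)$. Pass to a subsequence along which the number of these intervals is constant, and their endpoints in $\tau$ and one value of $z$ from each converge. This gives a staircase.

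For the second claim, consider the semialgebraic set of triples $(c,\mu,z)$ such that $(z,\mu)$ is a KKT pair for the constraints $q_i\ge c_i$. Partition it into finitely many smooth semialgebraic manifolds, on each of which the support of $\mu$ is fixed. On each manifold,
$$d\big(\tfrac12\|z\|^2\big)=\sum_i\mu_i\,dq_i=\sum_i\mu_i\,dc_i,\qquad\text{hence}\qquad\sum_id\mu_i\wedge dc_i=0.$$
The differential of the projection to $(c,\mu)\in\mathbb R^{2n}$ therefore has isotropic image, so its rank is at most $n$. The projected set thus has dimension at most $n$. Its fiber over $c$ is finite for all $c$ outside a set of dimension less than $n$. The multipliers for the constraints $q_i/c_i\ge1$ are $c_i\mu_i$, so they too are finite in number. ∎

## D Proofs for Regression

### D.1 Proof of Theorem 3.6

The function $m(\lambda,\epsilon)=|V_\epsilon|$ is a sum of boundedly many interval lengths, so it is bounded and semialgebraic. Hence $m_0(\epsilon)=\lim_{\lambda\to0}m(\lambda,\epsilon)$ exists and is semialgebraic. By Fubini's theorem and Lemma B.1,
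$$\int_0^\infty\frac{m(\lambda,\epsilon)}{\epsilon^2}\,d\epsilon=\int\frac{de}{\rho(e)}\le C.$$
By Fatou's lemma, the same bound holds for $m_0$. Near $0$, a semialgebraic function is either identically zero or asymptotic to a multiple of a power. Thus $m_0(\epsilon)<\epsilon^{1+a}$ for some $a>0$ and all small $\epsilon$.

For such $\epsilon$, let $\lambda_0(\epsilon)$ be the largest number in $(0,1]$ such that $m(\lambda,\epsilon)\le\epsilon^{1+a}$ for all $\lambda<\lambda_0(\epsilon)$. This function is positive and semialgebraic, so it exceeds some power $\epsilon^b$, with $b>0$, near $0$. We conclude that, for some $\epsilon_0>0$,
$$|V_\epsilon|\le\epsilon^{1+a}\qquad\text{whenever }\lambda^{1/b}\le\epsilon\le\epsilon_0. \tag{16}$$

Set $\kappa=1/(2b)$, fix $\epsilon\le\epsilon_0$, and take the $\epsilon$-slow intervals within $[s_0,s_0+\lambda^{-\kappa}]$. Their complement has measure at most $C/\epsilon$. We split the distance traveled during them according to speed, using Lemma B.1 and (16).

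- Speeds above $\epsilon$ contribute at most $|V_\epsilon|/\epsilon\le\epsilon^a$.
- For $\epsilon_j=2^{-j}\epsilon\ge\lambda^{1/b}$, speeds in $(\epsilon_j/2,\epsilon_j]$ occur only at $\epsilon_j$-slow times, and contribute at most $2\epsilon_j^a$.
- Speeds below $\lambda^{1/b}$ contribute at most $\lambda^{1/b-\kappa}=o(1)$.

The total is $O(\epsilon^a)+o(1)$, which is at most $\delta$ for small $\epsilon$. To obtain a staircase, let $\delta\to0$ so slowly that $C_\delta=o(\log\alpha)$, and pass to a subsequence as in Appendix C.4. ∎

### D.2 Proof of Theorem 3.7

We first analyze (4), allowing it to be one block of a training set of size $n$. This only rescales $\lambda$ in $E$ by a constant. Put $k=2/n$, $\mu=k(1-f_1)/\lambda$ and $\nu=-kgb/\lambda$. The flow is
$$\begin{aligned}\dot a&=-a+2\mu(a+b),&\dot v&=-(1+2\mu)v,\\ \dot b&=-b+2\mu a+\nu g,&\dot g&=-(1-2\gamma\mu)g+\nu b.\end{aligned} \tag{17}$$

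**Step 1: Basic bounds.** By Lemma 3.2, we may assume $g(s_0)\asymp1$. After $s_0$, the parameter is bounded, $\int\|\dot z\|$ and $\int\|\dot z\|^2$ are bounded, and
$$|f_1-1|+|gb|\le C\sqrt\lambda. \tag{18}$$
Euler's identity reads
$$2\mu f_1=\|z\|^2+\langle z,\dot z\rangle+2kf_2^2/\lambda. \tag{19}$$
Together with the equation for $\dot b$, it gives $|\mu|+|\nu g|\le C(1+\|\dot z\|)$.

Let $\Lambda(s)=4\int_{s_0}^s(1-2\gamma\mu)$. Then $|\Lambda(s)-\Lambda(s')|\le C(1+|s-s'|)$. Since $g^3\nu b=-\lambda(\nu g)^2/k$, the equation for $\dot g$ integrates to
$$e^{\Lambda(s)}g(s)^4=g(s_0)^4-\frac{4\lambda}k\int_{s_0}^se^{\Lambda}(\nu g)^2. \tag{20}$$

This has the following consequence.

> $(\ast)$ If $s=O(\log\alpha)$ and $\Lambda\le p'\log\alpha$ on $[s_0,s]$ for a fixed $p'<p$, then $b\to0$ uniformly on $[s_0,s]$.

Indeed, the last term of (20) is then $o(1)$. So $g^4/\lambda\to\infty$, and (18) gives $b\to0$.

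**Step 2: Proof of part 2.** For $\gamma=0$, we have $\Lambda=4(s-s_0)$. So $(\ast)$ applies up to time $(1+c)\log\alpha$ when $c<p/4$. Every limit point therefore has $b=0$ and $a^2-v^2=1$.

Suppose such a point had KKT multipliers $\bar\mu,\bar\nu$. The $g$-coordinate gives $g=\bar\nu b=0$. The $b$-coordinate then gives $2\bar\mu a=0$. Finally, the $a$-coordinate gives $a=2\bar\mu a=0$, which contradicts $a^2-v^2=1$.

**Step 3: The plateaus.** Now let $\gamma<1$ be arbitrary. Fix $T>\tau_\gamma$, and pass to a subsequence given by Theorem 3.6. On a plateau with value $z^*$, choose times at which $\dot z\to0$. By (19), $\mu$ is bounded above and away from zero at those times, so $v^*=0$. There are two cases.

*Open gate: $b^*\ne0$.* Here (18) gives $g^*=0$, and the equation for $\dot g$ gives $\nu\to0$. So $(a^*,b^*)$ is an eigenvector of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ for the positive eigenvalue $\varrho=(1+\sqrt5)/2$. It follows that
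$$E\to\frac1{2\varrho},\qquad b^{*2}=b_\infty^2:=\frac1{\varrho(1+\varrho^2)}.$$

*Closed gate: $b^*=0$.* Here $a^{*2}+\gamma g^{*2}=1$, so $E\ge\frac12-o(1)$. We claim that $a^*\ne0$, which is clear for $\gamma\le0$.

Let $\gamma>0$. We always have $g>0$, since $\dot g$ is a multiple of $g$. As long as $\mu>0$, which holds initially, (17) preserves $a>0$ and $b\ge0$, so $\nu\le0$. At a first time with $f_1=1$ we would have $\dot f_1=-2+2\nu g(a+\gamma b)<0$, which is impossible. So $\mu>0$ for all time, and (17) shows that $g/a$ is nonincreasing. Hence $g\le a$, which proves the claim.

On compact parts of a closed plateau, (17) now gives
$$2\mu=1+o(1)+O(\|\dot z\|),\qquad\nu g=-a^*+o(1)+O(\|\dot z\|). \tag{21}$$

**Step 4: The jump time.** Since $E$ is nonincreasing, there is $\tau_*\in[1,T]$ such that the plateaus before $\tau_*$ are closed and those after it are open. By (21) and the bound on the increments of $\Lambda$,
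$$\frac{\Lambda(\tau\log\alpha)}{\log\alpha}\to4(1-\gamma)(\tau-1)\qquad\text{uniformly on }[1,\tau_*].$$

If $\tau_*>\tau_\gamma$, integrate over part of a closed plateau after $\tau_\gamma$. By (21), the right side of (20) tends to $-\infty$, which is impossible. If $\tau_*<\tau_\gamma$, then $(\ast)$ applies slightly beyond $\tau_*$, which contradicts $b^*\neq0$ there. Hence $\tau_*=\tau_\gamma$.

For every $\tau\in(1,\tau_\gamma)$, statement $(\ast)$ gives $b\to0$. For every $\tau>\tau_\gamma$, we have $f_1\to1$ and $\|z\|^2\le1/\varrho+o(1)$. Since $\varrho$ is the simple top eigenvalue of the form $f_1$, this forces $b^2\to b_\infty^2$. These limits do not depend on the subsequence.

**Step 5: Proof of part 1.** Let $h$ equal $h_0$ on $(0,1)$, jump by $h_1$ at $1$, and jump by $h_j$ at $\tau_j>1$ for $j\ge2$. For each $j\ge2$, take a copy of (4) on new coordinates, with $\tau_\gamma=\tau_j$. Add a block $(a_0,v_0)$ with initial direction $(1,1)$ and one sample $a_0^2-v_0^2$ with label $1$. The blocks evolve independently, and Assumption 3.1 holds.

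Take the test input
$$h_0(a_0^2-v_0^2)+h_1(a_0-v_0)^2+\sum_{j\ge2}h_j\frac{b_j^2}{b_\infty^2}.$$
All terms vanish at $\bar\theta$, and all but the first have zero gradient there. By Lemma 3.2, the prediction tends to $h_0$ for $\tau<1$.

For $\tau>1$, we have $a_0^2-v_0^2\to1$ and $a_0v_0=\alpha^2e^{-2s}\to0$, so $(a_0-v_0)^2\to1$. By Step 4, the prediction tends to $h(\tau)$ for every $\tau>1$ other than the $\tau_j$. ∎
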